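# How Efficient Is Mean–Standard Deviation Traffic Engineering? Sharp Rates and Gauss–Hermite Thresholds for Independent Demands

Claude

*Autonomous unpublished manuscript*

Abstract— **A service provider that maximizes mean revenue minus $\delta$ times its standard deviation may select a stochastically dominated plan. We determine how much mean revenue a dominating plan can gain when there are $n$ independent demands with uniformly bounded revenue moments and the revenue variance is of order $n$. The answer is governed by thresholds $\infty=\delta_0>\delta_1=\sqrt{2/\pi}>\delta_2>\cdots$, given explicitly by Gauss–Hermite quadrature. For $\delta_{k+1}<\delta<\delta_k$, the worst-case gain over arbitrary feasible sets has exact order $n^{-k}$. In the traffic engineering model of Mitra and Wang, where bandwidth is divisible, the exact order is $n^{-2k-1/2}$, provided that the minimum bandwidths cover a fixed quantile of each demand. Both orders are attained on a single link, so no positive $\delta$ guarantees efficiency at any large network size. However, if mean revenues are multiples of a fixed monetary unit, every optimum in a large network is exactly efficient when $\delta<\sqrt{2/\pi}$, and this constant cannot be increased. The upper bounds follow from a general inequality for stochastic dominance between sums of independent random variables.**

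Keywords- **Traffic Engineering, Demand Uncertainty, Mean-Risk Analysis, Stochastic Dominance, Gaussian Quadrature**

## I. Introduction

Off-line traffic engineering commits bandwidth before demand is known. Each provisioning plan therefore produces a distribution of revenue, and the service provider needs a rule for choosing among these distributions. A minimal requirement on the rule is stochastic efficiency: it should not select a plan when another feasible plan is preferred by every risk-averse provider.

Mitra and Wang [1] proposed to maximize mean revenue minus $\delta$ times its standard deviation. They rejected the variance as a risk index because it selects dominated plans, and the Tail Value at Risk (TVaR) because they found it difficult to optimize. Their case for the standard deviation rests on the Central Limit Theorem. With many independent demands, revenue is nearly Gaussian, and for Gaussian revenue their objective is a multiple of TVaR. This argument does not show that the optimum of any finite network is efficient, nor does it say how inefficient the optimum can be. Adding a Berry–Esseen estimate bounds the loss by the order of one demand's revenue, whatever the value of $\delta$.

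The question is an instance of an old one in decision theory. Criteria based on mean and variance can conflict with dominance [2], although they agree with expected utility within a location-scale family [3]. Moment conditions that are necessary for dominance are given in [4]. The usual remedy is to change the criterion, for example to a semideviation [5], to TVaR [6], or to monotone mean-variance preferences [7]. Closest to our work is the study of dominance under independent risks. Pomatto, Strack and Tamuz [8] show that suitably constructed thick-tailed noise turns any advantage in mean into dominance. Mu, Pomatto, Strack and Tamuz [9] characterize the statistics that are both monotone and additive over independent risks. We know of no earlier result that gives the size of the conflict for the unmodified criterion when risk comes from many small independent sources.

This paper gives that size. We measure inefficiency by the largest gain in mean revenue among the plans that dominate the optimum. Under uniform moment bounds and a linear lower bound on the variance, the worst-case gain behaves as a power of the number $n$ of demands, and the exponent is a step function of $\delta$. The first steps are at $0.798$, $0.484$, $0.369$ and $0.307$. Suppose that $\delta$ lies below exactly $k$ of the steps and is not itself a step. Then the order is $n^{-k}$ for arbitrary feasible sets, which include those arising from integer bandwidth and unsplittable routes. It is $n^{-2k-1/2}$ for the divisible model of [1] with quantile lower bounds on bandwidth. As $\delta\to0$, we have $k\sim1/(4\delta^2)$.

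Thus a moderately risk-averse provider is far better protected than the Gaussian approximation suggests. On the other hand, for every $\delta>0$ there are arbitrarily large instances of the model of [1] whose optimum is dominated.

The steps have a simple origin. A plan that dominates the optimum and has a higher mean must also have a higher variance. It must then repair its lower tail by changing cumulants of higher order. The smaller $\delta$ is, the higher the order that is needed, and cumulants of higher order are suppressed by higher powers of $n$. The least sufficient order is determined by a one-sided polynomial approximation problem, which Gaussian quadrature solves.

The paper is organized as follows. Section II formulates the model. Section III defines the thresholds and states the main theorem. Section IV proves the upper bounds, and Section V constructs matching instances. Section VI treats exact efficiency and first-degree dominance. Section VII concludes.

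## II. Model

### A. Model Formulation

Let $\mathcal V$ be a finite set of demands, with independent volumes $T_v\ge0$ and unit prices $\pi_v>0$. There are $n$ *random* demands. There may also be any number of *guaranteed* demands, whose volumes are constants. A plan $d$ provisions bandwidth $d_v\geq 0$ to demand $v$ and earns
$$X_v(d)=\pi_v\min(T_v,d_v),\qquad W(d)=\sum_{v\in\mathcal V}X_v(d).$$
Denote the mean and standard deviation of $W(d)$ by $M(d)$ and $S(d)$. Given $\delta>0$ and a set $\mathcal D$ of feasible plans, a plan is *optimal* if it maximizes
$$\Theta(d)=M(d)-\delta S(d) \tag{1}$$
over $\mathcal D$.

Unless stated otherwise, $\mathcal D$ is arbitrary. We call an instance *divisible* if $\mathcal D$ is the feasible set of [1]. That set consists of the plans for which there are route flows $\xi_r\ge0$ with
$$\sum_{r\in\mathcal R(v)}\xi_r=d_v\ge\underline d_v\quad(v\in\mathcal V),\qquad \sum_{r:\,l\in r}\xi_r\le C_l\quad\text{for every link } l. \tag{2}$$
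Here $\mathcal R(v)$ is the set of admissible routes of demand $v$, $\underline d_v$ is its minimum bandwidth, and $C_l$ is the capacity of link $l$.

For an integer $k\ge0$ and a constant $K\ge1$, we use the following assumptions.

- **(A1)** $E(\pi_vT_v)^{4k+6}\le K$ for every random demand.
- **(A2)** $S(d)^2\ge n/K$ for every feasible plan.
- **(A3)** $\Pr(T_v\le\underline d_v)\ge1/K$ for every random demand.

Assumption (A1) sets the monetary unit at the scale of one demand's revenue, and (A2) says that risk is spread over many demands. Assumption (A3) is a grade-of-service condition, used only for divisible instances. All three hold for comparable truncated Gaussian demands provisioned at no less than their means, as in the numerical studies of [1]. We do not assume that demands have densities.

### B. Stochastic Dominance and the Efficiency Gap

We write $\tilde W\succeq W$, and say that $\tilde W$ *dominates* $W$, if
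$$E(x-\tilde W)^+\le E(x-W)^+\quad\text{for all real }x. \tag{3}$$
This is second-degree dominance in its standard risk-averse form, which is the form consistent with TVaR [6]. (The display in [1] integrates over the upper tail instead.) The relation is transitive, implies $E\tilde W\ge EW$, and is preserved when an independent variable is added to both sides. A plan is *efficient* if no feasible plan has a dominating revenue with a different distribution.

Following the measure used by Kuosmanen [10] for portfolios, define the *efficiency gap*
$$\Gamma(d)=\sup\{M(\tilde d)-M(d):\ \tilde d\in\mathcal D,\ W(\tilde d)\succeq W(d)\}. \tag{4}$$
An optimal plan is efficient if and only if its gap is zero. Indeed, if $\tilde W\succeq W$ and the means are equal, then
$$Var(W)-Var(\tilde W)=2\int\big[E(x-W)^+-E(x-\tilde W)^+\big]dx.$$
This quantity is positive when the distributions differ, which optimality excludes.

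## III. Thresholds of Risk Aversion

### A. Definition and Properties

Let $G$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Put
$$R(x)=\frac{\Phi(x)}{\phi(x)}=\int_0^\infty e^{xu-u^2/2}du. \tag{5}$$
All derivatives of $R$ are positive, and $R(x)\to0$ as $x\to-\infty$.

Let $H_k$ be the monic Hermite polynomials, so that $(H_k\phi)'=-H_{k+1}\phi$ and $EH_k(G)^2=k!$. For $k\ge1$, let $x_{k,1},\dots,x_{k,k}$ be the zeros of $H_k$, and let $\zeta_k$ be the largest. We use two classical facts [11]. First, there are positive weights $w_{k,i}$ for which the Gauss–Hermite rule
$$I_k(f)=\sum_i w_{k,i}f(x_{k,i})$$
equals $Ef(G)$ for all polynomials $f$ of degree at most $2k-1$. Second, $\zeta_k\sim2\sqrt k$.

Define $\delta_0=\infty$ and, for $k\geq1$,
$$\frac1{\delta_k}=I_k(R)=\sum_{i=1}^k\frac{w_{k,i}}{2\phi(x_{k,i})}. \tag{6}$$
The second expression follows from the symmetry of the rule. In particular, $\delta_1=\sqrt{2/\pi}$ and $\delta_2=\sqrt{2/(\pi e)}$.

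Lemma 1 is the basis for both the upper and the lower bounds. It uses the classical link between Gaussian quadrature and one-sided approximation, which goes back to Markov and Stieltjes; see [11], [12].

**Lemma 1** Let $k\ge0$.

a) If $P$ is a polynomial of degree at most $2k$, $\alpha\ge0$, and $P\le\alpha R$ on the real line, then $EP(G)\le\alpha/\delta_k$.

b) If $\delta>\delta_{k+1}$, there is a polynomial $P$ of degree $2k+1$, with positive leading coefficient, such that $P<R$ on the real line and $\delta\,EP(G)>1$.

c) The maximum of $E[Gq(G)]$ over nonnegative polynomials $q$ of degree at most $2k$ with $Eq(G)=1$ is $\zeta_{k+1}$.

d) The sequence $\delta_k$ is strictly decreasing, and $\delta_k\sim1/(2\sqrt k)$.

*Proof:* a) Letting $x\to-\infty$ shows that the coefficient $c$ of $x^{2k}$ in $P$ is nonpositive. This settles $k=0$. For $k\ge1$, the rule $I_k$ is exact on $P-cH_k^2$ and vanishes on $H_k^2$. Hence $EP(G)=c\,k!+I_k(P)\le\alpha I_k(R)$.

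b) Let $P_0$ be the polynomial of degree at most $2k+1$ that matches $R$ and $R'$ at the zeros of $H_{k+1}$. Its coefficient of $x^{2k+1}$ is a value of $R^{(2k+1)}/(2k+1)!$, and so is positive. The interpolation remainder formula gives
$$R(x)-P_0(x)=\frac{R^{(2k+2)}(y)}{(2k+2)!}H_{k+1}(x)^2\ge0 \tag{7}$$
for some $y=y(x)$. Also $EP_0(G)=I_{k+1}(R)=1/\delta_{k+1}$. Subtract a small positive constant from $P_0$.

c) By exactness, $E[Gq(G)]=I_{k+1}(xq)\le\zeta_{k+1}I_{k+1}(q)=\zeta_{k+1}$. Equality holds when $q$ is proportional to $(H_{k+1}(x)/(x-\zeta_{k+1}))^2$.

d) Equality in (7) holds at only $k+1$ points, so $1/\delta_{k+1}=I_{k+2}(P_0)<I_{k+2}(R)$. This proves monotonicity. For the asymptotics it suffices to show that, for $k\geq1$,
$$\zeta_{k+1}\le1/\delta_k\le\zeta_k+\sqrt{\pi/2}. \tag{8}$$

Write the maximizer in c) as $q=1+\sum_{j\ge1}q_jH_j$, so that $q_1=\zeta_{k+1}$. For $P=\sum_{j\geq1} q_jH_{j-1}$ we have $\Phi-P\phi=\int_{-\infty}^xq\phi\ge0$. Part a) now gives the left inequality.

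Interpolating $e^{ux}$ as in (7) gives $I_k(e^{ux})\le e^{u^2/2}$. For $u\ge\zeta_k$, it follows that
$$I_k(e^{ux})\le e^{(u-\zeta_k)\zeta_k}I_k(e^{\zeta_kx})\le e^{u\zeta_k-\zeta_k^2/2}.$$
Apply $I_k$ to (5), using the first bound for $u\le\zeta_k$ and the second for $u>\zeta_k$. This gives the right inequality. $\square$

### B. The Order of the Efficiency Gap

**Theorem 1** Let $k\ge0$ and $\delta>0$.

a) Suppose that $\delta<\delta_k$. There is a constant $C=C(\delta,k,K)$ such that, under (A1) and (A2), every optimal plan satisfies
$$\Gamma\le Cn^{-k}. \tag{9}$$
If the instance is divisible and (A3) also holds, then
$$\Gamma\le Cn^{-2k-1/2}. \tag{10}$$

b) Suppose that $\delta>\delta_{k+1}$. There are constants $K$ and $c>0$, depending on $\delta$ and $k$, such that the following instances exist for all large $n$:

- a single-link instance with integer bandwidth, satisfying (A1) and (A2), in which an optimal plan has $\Gamma\ge cn^{-k}$;
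- a divisible single-link instance, satisfying (A1)–(A3), in which an optimal plan has $\Gamma\ge cn^{-2k-1/2}$.

In both families the variables $\pi_vT_v$ are uniformly bounded.

For $\delta_{k+1}<\delta<\delta_k$ and $K$ large enough, the two parts match. These intervals cover all positive $\delta$ other than the thresholds themselves.

## IV. Model Analysis and Upper Bounds

### A. Dominance between Sums of Independent Variables

The following theorem does not refer to networks. It applies to any mean-risk model whose outcome is a sum of independent terms. In this section, $C$ denotes constants that depend only on $\delta$, $k$ and $K$.

**Theorem 2** Let $0<\delta<\delta_k$. Let $(X_v,\tilde X_v)$, $1\le v\le n$, be independent pairs of random variables whose absolute moments of order $4k+6$ are at most $K$. Let $W$ and $\tilde W$ be $\sum X_v$ and $\sum\tilde X_v$, each shifted by an arbitrary constant. Denote their means by $M,\tilde M$ and their standard deviations by $S,\tilde S$. Suppose that $S^2\ge n/K$, and put
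$$\rho=\sum_v\|\tilde X_v-X_v\|_2 .$$
If $\tilde W\succeq W$ and $\tilde M-\delta\tilde S\le M-\delta S$, then
$$0\le\tilde M-M\le\delta(\tilde S-S)\le C\rho\,n^{-k-1}. \tag{11}$$
Consequently, $\tilde W\succeq W$ always implies $\tilde M-\delta\tilde S\ge M-\delta S-Cn^{-k}$.

*Proof:* The first two inequalities of (11) are immediate. The final statement follows from (11) because $\rho\le Cn$. We prove the last inequality of (11).

Put $L=2k+2$. Standardize both sums by the moments of $W$:
$$Z=(W-M)/S,\qquad \tilde Z=(\tilde W-M)/S.$$
Let $\chi$ and $\tilde\chi$ be their characteristic functions. For $1\le j\le L$, let $j!\,a_j$ be the $j$th cumulant of $\tilde Z$ minus that of $Z$. Then $a_1=(\tilde M-M)/S$ and $a_2=(\tilde S^2-S^2)/(2S^2)$, so
$$a_2\ge(\tilde S-S)/S,\qquad 0\le a_1\le\delta a_2. \tag{12}$$
With $\epsilon=\max_{j\le L}|a_j|$, it suffices to show that
$$\epsilon\le C\rho\,S^{-L-1}, \tag{13}$$
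because then $\tilde S-S\le Sa_2\le C\rho S^{-L}\le C\rho n^{-k-1}$.

*Step 1: Expansion.* On an interval $|u|\le u_0$ that depends only on $K$, the characteristic functions of $X_v$ and $\tilde X_v$ are within $1/2$ of $1$. Their derivatives of orders $0,\dots,L+1$ are bounded by $C$. They also differ by at most $C\|\tilde X_v-X_v\|_2$. To see this, note that the derivative of $x^je^{iux}$ in $x$ is at most $C(1+|x|)^{L+1}$ in modulus, and apply the Cauchy–Schwarz inequality with $2(L+1)=4k+6$.

The same bounds hold for the derivatives of the logarithms, since these are polynomials in the derivatives and the reciprocal of the characteristic function. Summing Taylor expansions over $v$, we obtain for $|t|\le u_0S$
$$\log\chi(t)=-t^2/2+O(|t|^3n^{-1/2}), \tag{14}$$
$$\log\tilde\chi(t)-\log\chi(t)=\sum_{j=1}^La_j(it)^j+O(\rho S^{-L-1}|t|^{L+1}). \tag{15}$$
We also obtain $|a_j|\le C\rho S^{-j}$ for $j\ge2$. By (12), $\epsilon\le C\rho S^{-2}$.

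*Step 2: A sequence of counterexamples.* If (13) fails for every $C$, there is a sequence of instances with $\epsilon>0$ and
$$\rho S^{-L-1}=o(\epsilon). \tag{16}$$
Since $\epsilon\le C\rho S^{-2}$, we have $S\to\infty$, and hence $n\to\infty$. Since $\rho\le Cn$, the numbers $a_1,a_2$ are bounded, and $a_j\to0$ for $j\ge3$.

Pass to a subsequence on which $(a_1,a_2)\to(\bar a_1,\bar a_2)$. By (14) and (15), $Z$ and $\tilde Z$ converge in law to $N(0,1)$ and $N(\bar a_1,1+2\bar a_2)$. Their second moments are bounded, so (3) passes to the limit. A normal law cannot dominate one of smaller variance, as letting $x\to-\infty$ in (3) shows. Therefore $\bar a_2=0$, and $\epsilon\to0$ by (12).

On a further subsequence, $a_j/\epsilon\to\alpha_j$ for each $j$, where
$$\max_j|\alpha_j|=1,\qquad0\le\alpha_1\le\delta\alpha_2. \tag{17}$$

*Step 3: The limiting inequality.* Let
$$D(x)=E(x-Z)^+-E(x-\tilde Z)^+\ge0,\qquad g=D-a_1\Phi.$$
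The function $g$ is integrable, because the second moments are finite. Its distributional second derivative is $\mathrm{law}(Z)-\mathrm{law}(\tilde Z)-a_1\phi'$. Hence
$$\hat g(t):=\int e^{itx}g(x)dx=\frac{\tilde\chi(t)-\chi(t)-ita_1e^{-t^2/2}}{t^2}.$$
On bounded sets of $t$, the right side of (15) is $O(\epsilon|t|)$. Exponentiating, and using (14), (16) and $\epsilon\to0$, gives
$$\tilde\chi(t)-\chi(t)=e^{-t^2/2}\sum_{j=1}^La_j(it)^j+o(\epsilon)\,t^2$$
uniformly on bounded sets. The Fourier transform of $H_j\phi$ is $(it)^je^{-t^2/2}$. Thus $\hat g/\epsilon$ converges locally uniformly to the transform of $-P\phi$, where
$$P=\sum_{j=2}^L\alpha_jH_{j-2}.$$

Let $\kappa_T$ be the Fejér kernel, that is, the probability density with transform $(1-|t|/T)^+$. This transform has compact support. Fourier inversion therefore gives, pointwise,
$$\kappa_T*D/\epsilon\ \longrightarrow\ \kappa_T*(\alpha_1\Phi-P\phi). \tag{18}$$
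The left side is nonnegative. The function $\alpha_1\Phi-P\phi$ is bounded and continuous, so letting $T\to\infty$ shows that it is nonnegative too. In other words, $P\le\alpha_1R$.

*Step 4: Quadrature.* The polynomial $P$ has degree at most $2k$, and $EP(G)=\alpha_2$. By Lemma 1a) and (17),
$$0\le\alpha_2\le\alpha_1/\delta_k\le(\delta/\delta_k)\alpha_2.$$
Since $\delta<\delta_k$, we get $\alpha_2=\alpha_1=0$. Then $P\le0$ and $EP(G)=0$, so $P=0$. All the $\alpha_j$ vanish, which contradicts (17). $\square$

Apply Theorem 2 to an optimal plan and any plan that dominates it, absorbing the guaranteed demands into the constants. Since $\rho\le Cn$, this proves (9).

### B. Divisible Bandwidth

When bandwidth is divisible, optimality also forces $\rho$ to be small. To show this, we take the mean revenues of the demands as the variables. This change of variables is known in inventory theory and booking-limit control [13], [14].

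For a plan $d$, let $\mu_v$ be the mean of $X_v(d)$, let $y_v$ be its essential supremum, and put
$$c_v=1-\delta(y_v-\mu_v)/S(d). \tag{19}$$
The symbol $\Delta$ denotes the change in a quantity from $d$ to a second plan $\tilde d$.

**Lemma 2** If $S=S(d)>0$, then for every plan $\tilde d$,
$$\Delta\Theta\le\Delta M-\frac\delta S\,Cov(W,\Delta W)\le\sum_vc_v\Delta\mu_v. \tag{20}$$
In a divisible instance satisfying (A2), a feasible plan $d$ is optimal if and only if $\sum_vc_v\Delta\mu_v\le0$ for all feasible $\tilde d$.

*Proof:* By the Cauchy–Schwarz inequality, $S(\tilde d)\ge S+Cov(W,\Delta W)/S$. This is the first inequality.

Next, $(X_v-y_v)\Delta X_v\ge0$ almost surely. If $\tilde d_v\le d_v$, both factors are nonpositive. If $\tilde d_v>d_v$, then $\Delta X_v\ne0$ only when $X_v=y_v$. It follows that $Cov(X_v,\Delta X_v)\ge(y_v-\mu_v)\Delta\mu_v$. Summing and using independence gives the second inequality. The optimality condition is therefore sufficient.

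For necessity, we first note that the set of feasible vectors $\mu$ is convex. Each $\mu_v$ is concave in $d_v$, so a convex combination of two plans earns at least the corresponding combination of mean revenues from every demand. Each $d_v$ can then be lowered until equality holds, without violating (2).

Furthermore,
$$\mu_v=\int_0^{y_v}\Pr(\pi_vT_v>x)\,dx,\qquad EX_v^2=\int_0^{y_v}2x\Pr(\pi_vT_v>x)\,dx.$$
Thus $y_v$ is a continuous function of $\mu_v$, and $Var(X_v)$ has derivative $2(y_v-\mu_v)$ in $\mu_v$. So $\Theta$ is a continuously differentiable function of $\mu$ with gradient $(c_v)$. The stated condition is the first-order necessary condition on a convex set. $\square$

In particular, (20) shows that $\Theta$ is concave in $\mu$, although it need not be concave in $d$ [1].

*Proof of (10):* Let $d$ be optimal and let $W(\tilde d)\succeq W(d)$. By Lemma 2, $Cov(W,\Delta W)\ge S\Delta M/\delta\ge0$. Therefore
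$$Var(\Delta W)\le\tilde S^2-S^2\le C\rho\,n^{-k-1/2},$$
where the last step uses (11) and $S+\tilde S\le C\sqrt n$.

By (A3), for each random demand, $\Delta X_v=0$ with probability at least $1/K$. Hence $(E\Delta X_v)^2\le(1-1/K)E(\Delta X_v)^2$, that is, $E(\Delta X_v)^2\le K\,Var(\Delta X_v)$. Summing over the random demands,
$$\rho^2\le n\sum_vE(\Delta X_v)^2\le Kn\,Var(\Delta W)\le C\rho\,n^{1/2-k}.$$
Thus $\rho\le Cn^{1/2-k}$. A second use of (11) gives $\Delta M\le Cn^{-2k-1/2}$. $\square$

## V. A Special Case: A Single Link

We now prove Theorem 1b). As in [8], we let independent background risk turn a gain in mean into dominance. Here the background is binomial, so its support is bounded. Dominance must hold up to the ends of that support, and we use generating functions to verify it exactly.

### A. Binomial Background Revenue

Fix $\delta>\delta_{k+1}$ and take $P$ from Lemma 1b). Put $p=2k+1$, $L=p+1$ and $\gamma=EP(G)$, so that $\delta\gamma>1$. For a large integer $N$ and all integers $j$, write
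$$s=\frac{\sqrt N}2,\qquad x_j=\frac{j-N/2}{s},\qquad b_N(j)=2^{-N}\binom Nj,\qquad\beta(z)=\frac{1+z}2,$$
$$D_j=\sum_{i\le j}b_N(i)-s\,b_N(j)P(x_j).$$

**Lemma 3** There is a polynomial $Q(z)=\sum_{i=0}^Lq_iz^i$, with coefficients $O(N^{k+1})$, such that
$$\sum_{j\geq0}D_jz^j=\frac{\beta(z)^{N-p}Q(z)}{1-z},\qquad Q(1)=1,\qquad Q'(1)=s(\gamma+o(1)). \tag{21}$$
Moreover, there is $\eta>0$ such that, for all large $N$ and all integers $j$,
$$D_j\ge\eta\,s\max_{i\le j}b_N(i). \tag{22}$$

*Proof:* The operator $(z\,d/dz-N/2)/s$ multiplies the coefficient of $z^j$ by $x_j$. For a polynomial $U$, it maps $\beta^{N-i}U$ to
$$\beta^{N-i-1}\cdot\frac1s\Big[\frac{(N-i)z-N\beta}2\,U+z\beta U'\Big].$$
Each application thus raises the degree of $U$ by at most one and multiplies the size of its coefficients by $O(s)$. Starting from $\beta^N$, we find
$$\sum_jb_N(j)P(x_j)z^j=\beta^{N-p}U(z), \tag{23}$$
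where $U$ has degree at most $p$ and coefficients $O(s^p)$. The moments of the standardized binomial converge to those of $G$, so $U(1)\to\gamma$. The polynomial $Q=\beta^p-s(1-z)U$ satisfies (21).

For (22), choose $x^*<0$ such that $P\le-1$ on $(-\infty,x^*]$. If $x_j\le x^*$, then $D_j\ge sb_N(j)=s\max_{i\le j}b_N(i)$.

For the remaining $j$, recall that $sb_N(j)-\phi(x_j)\to0$ uniformly, by the local limit theorem. Unimodality and Hoeffding's inequality give $sb_N(j)\le2e^{-x_j^2/8}/|x_j|$. Together with the Central Limit Theorem, these facts imply that, uniformly in $j$,
$$D_j=\Phi(x_j)-\phi(x_j)P(x_j)+o(1).$$
The function $\Phi-\phi P$ is positive and tends to $1$ at $+\infty$. It is therefore bounded away from zero on $[x^*,\infty)$. Since $sb_N(i)\le1$, (22) follows. $\square$

Both constructions below use $N-p$ *background* demands. Each has price $1$, minimum bandwidth $1$, and volume $0$ or $1$ with equal probability. Their total revenue has generating function $\beta^{N-p}$ under every feasible plan.

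There are also $m=\lfloor\theta n\rfloor$ demands of each of two types, A and B, with revenues in $[0,L+1]$. The second construction has one further demand. We choose $N$ so that the total number of demands is $n$.

Fix $\theta\in(0,1/4)$ so small that $1+5\theta(L+1)^2<(\delta\gamma)^2$. For large $n$, every feasible plan has
$$(N-p)/4\le S^2\le s^2(1+5\theta(L+1)^2).$$
So (A2) holds. By (21), there is a constant $\eta_1>0$ such that, for large $n$ and every feasible plan,
$$\delta Q'(1)/S\ge1+\eta_1. \tag{24}$$

### B. Integer Bandwidth

Let $A(z)$ be the generating function of the uniform distribution on $\{0,\dots,L+1\}$, and let
$$B(z)=A(z)-\tau(1-z)Q(z),\qquad0<\tau\le c_0N^{-k-1}. \tag{25}$$
For a small constant $c_0$, this is also a probability generating function.

Demands of types A and B have price $L+1$ and no minimum bandwidth, and $\pi_vT_v$ has generating function $A$ or $B$, respectively. All volumes are at most $1$, so one unit of bandwidth serves a demand in full. Bandwidth is provisioned in integer amounts, and the link has capacity $N-p+m$. A plan therefore selects at most $m$ demands of the two types.

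*Optimality.* Serving one more demand raises $M$ by at least $1$ and raises $S$ by $O(1/s)$. So an optimal plan serves exactly $m$ of them. By (25), replacing a type A demand by a type B demand raises the mean by $\tau$ and the variance by $\tau(2Q'(1)+O(1))$. If $S$ and $\tilde S$ are the standard deviations before and after the replacement, then $\Theta$ changes by
$$\tau\Big[1-\delta\,\frac{2Q'(1)+O(1)}{S+\tilde S}\Big].$$
This is negative by (24). Hence the optimal plan serves the $m$ demands of type A.

*Dominance.* If a nonnegative integer variable $Y$ has generating function $f$, then
$$\sum_{j\ge0}E(j+1-Y)^+z^j=f(z)/(1-z)^2.$$
Also, $E(x-Y)^+$ is linear between integers and vanishes for $x\le0$. By (21) and (25),
$$\frac{\beta^{N-p}(A-B)}{(1-z)^2}=\tau\sum_jD_jz^j,$$
and these coefficients are nonnegative by (22). So the background plus one type B demand dominates the background plus one type A demand.

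Adding the other served demands preserves dominance. After $m$ replacements we conclude that the plan serving all type B demands dominates the optimum. It gains $m\tau$ in mean revenue, which is of order $n^{-k}$ for $\tau=c_0N^{-k-1}$. $\square$

### C. Divisible Bandwidth

Add one background demand whose volume is uniform on $[0,1]$, with price and minimum bandwidth $1$. Let $Y$ be the total background revenue and $F$ its distribution function.

*The instance.* Write $Q=Q^+-Q^-$, separating the positive and negative coefficients. We have $q_0\ge0$ because $D_0\ge0$. Take $\Lambda=C_1N^{k+1}$, with the constant $C_1$ so large that $\Lambda\ge4\sum|q_i|$. Put
$$J(z)=\frac\Lambda4z+\Big(\frac{3\Lambda}4-Q^+(1)\Big)z^L,\qquad A=\frac{Q^++J}\Lambda,\qquad B=\frac{Q^-+J}{\Lambda-1}.$$
Since $Q(1)=1$, both $A$ and $B$ are probability generating functions. Their coefficients $A_i,B_i$ satisfy
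$$\Lambda A_i-(\Lambda-1)B_i=q_i,\qquad B_0=0,\qquad A_1,B_1\ge\tfrac14,\qquad A_L,B_L\ge\tfrac12. \tag{26}$$

For a type A demand, let $\pi_AT_v$ have the distribution $A$ with its atom at $L$ moved to $L+1$, and let $\underline d_v=1/\pi_A$. Define type B in the same way. Then (A3) holds.

Let $d$ be the plan that gives $L/\pi_A$ to each type A demand, $L/\pi_B$ to each type B demand, and $1$ to each background demand. Set the link capacity to $\sum_vd_v$. Under $d$, the revenues of the two types have distributions $A$ and $B$, whatever the prices. Hence their means $\mu_A,\mu_B$ and the numbers $c_A,c_B$ of (19) do not depend on the prices. Since $c_A,c_B\to1$, we may set
$$\pi_A=\frac1{c_AA_L},\qquad\pi_B=\frac1{c_BB_L}.$$

*Optimality.* The mean revenue of a type A demand is concave in its bandwidth, with slope $\pi_AA_L=1/c_A$ at $d$. The same holds for type B. Thus $c_v\Delta\mu_v\le\Delta d_v$ for these demands under any feasible change of plan. For background demands, $\Delta\mu_v=0\le\Delta d_v$. The link is full, so $\sum_v\Delta d_v\le0$. By Lemma 2, $d$ is optimal.

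*A competing plan.* Put
$$t=\frac{\eta s}{2^{p+2}\Lambda},\qquad\tau=\frac t{2\Lambda},\qquad t_A=\frac{\tau(\Lambda-1)}{A_L},\qquad t_B=\frac{\tau\Lambda}{B_L}.$$
For large $n$ we have $t_A,t_B\le t\le1/4$. Match the demands of the two types in $m$ pairs. In each pair, lower the revenue cap $\pi_vd_v$ of type A to $L-t_A$, and raise that of type B to $L+t_B$. Each pair gains $B_Lt_B-A_Lt_A=\tau$ in mean revenue.

Since $Q'(1)=\Lambda\mu_A-(\Lambda-1)\mu_B$, the bandwidth used by a pair changes by
$$\frac{t_B}{\pi_B}-\frac{t_A}{\pi_A}=\tau\big[\Lambda c_B-(\Lambda-1)c_A\big]=\tau\Big[1-\frac\delta S\big(Q'(1)+L-\mu_A-\mu_B\big)\Big].$$
This is negative by (24), so the new plan is feasible.

*Dominance.* As before, it suffices to treat one pair together with the background. Fix $x$, put $y=x-L-t$, and consider the shortfall $E(x-Y-X_A-X_B)^+$.

First raise the cap of type B. The shortfall falls by
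$$B_L\sum_iA_i\int_0^{t_B}F(x-L-i-u)\,du\ \ge\ \tau\Lambda\sum_iA_iF(y-i).$$
Call the new revenue $\tilde X_B$, and note that $\tilde X_B\ge X_B$. Next lower the cap of type A. The shortfall rises by
$$A_L\,E\int_0^{t_A}F(x-L-\tilde X_B+u)\,du\ \le\ \tau(\Lambda-1)\sum_iB_iF(y-i+2t).$$
By (26), the net fall is at least $\tau$ times
$$\sum_iq_iF(y-i)-\Lambda\sum_{i\ge1}B_i\big[F(y-i+2t)-F(y-i)\big]. \tag{27}$$

The first sum in (27) is linear in $y$ between integers. By (21), it equals $D_j\ge0$ at $y=j+1$. Now let $j$ be the integer with $j+\frac12\le y<j+\frac32$. Then the first sum is at least $D_j/2$.

In the second sum, every argument of $F$ is less than $j+1$. In that range the density of $Y$ is at most
$$\max_{i\le j}b_{N-p}(i)\le2^p\max_{i\le j}b_N(i).$$
The subtracted term is therefore at most
$$2^{p+1}t\Lambda\max_{i\le j}b_N(i)=\frac{\eta s}2\max_{i\le j}b_N(i)\le\frac{D_j}2,$$
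by (22). Hence (27) is nonnegative for every $x$, and the new plan dominates $d$.

The gain in mean revenue is $m\tau$, which has order $ns/\Lambda^2$, that is, $n^{-2k-1/2}$. This completes the proof of Theorem 1. $\square$

## VI. Implications

### A. Exact Efficiency

When mean revenues have fixed precision, a small gap must be zero. This gives a sharp condition under which the criterion (1) selects only efficient plans.

**Theorem 3** Consider instances in which every $EX_v(d)$, for $v\in\mathcal V$ and $d\in\mathcal D$, is an integer multiple of $h>0$.

a) Suppose that $\delta<\sqrt{2/\pi}$, and that (A1) with $k=1$ and (A2) hold. There is $C=C(\delta,K)$ such that every optimal plan is efficient whenever $n>C/h$.

b) Suppose that $\delta>\sqrt{2/\pi}$. There are $h$ and $K$, independent of $n$, such that for all large $n$ some instance satisfying these assumptions has no efficient optimal plan.

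*Proof:* a) The gain of a dominating plan is a nonnegative multiple of $h$. By (9) it is at most $C/n<h$, so it is zero.

b) Take the instance of Section V-B with $k=0$. Let $h=1/(2\ell)$ and $\tau=h/m$, where $\ell$ is a fixed integer large enough for (25). Add $1$ to each type A revenue and $1-\tau$ to each type B revenue. Add a further $h$ to one of the type B revenues. Set the prices of both types to $5$, so that volumes remain at most $1$. All mean revenues now lie in $\{0,\frac12,\frac52,\frac52+h\}$.

Route the type A demands along the rows of a grid and the type B demands along its columns. Let each row and each column share one link of unit capacity. Give the background demands private links. With integer bandwidth, a plan can serve only one of the two types. As before, an optimal plan serves all demands of the type it selects.

The revenues of these two plans are those of Section V-B plus the constant $m$. So serving type A is strictly better under (1), and serving type B dominates it with gain $h$. $\square$

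### B. Dominance to the First Degree

The objection to the variance in [1] is that its optimum can be dominated even to the first degree, meaning that $\Pr(\tilde W>x)\ge\Pr(W>x)$ for all $x$. Let $\Gamma_1$ be the gap (4) for this relation. It has its own thresholds $1/\zeta_{k+1}$, which are $\infty,\ 1,\ 1/\sqrt3,\dots$ for $k=0,1,2,\dots$

**Theorem 4** If $\delta\zeta_{k+1}<1$, then (9) and (10) hold for $\Gamma_1$ under the same assumptions on the instance. If $\delta\zeta_{k+2}>1$, then for all large $n$ there is a single-link instance with integer bandwidth, satisfying (A1) and (A2) for a fixed $K$, whose optimum has $\Gamma_1\ge cn^{-k}$ for a constant $c>0$.

*Proof:* The proof of Theorem 2 uses $\delta<\delta_k$ only in Step 4. Under first-degree dominance, $D$ is nondecreasing. By (18), so is $\alpha_1\Phi-P\phi$. Its derivative is $q\phi$, where $q=\sum_{j=1}^L\alpha_jH_{j-1}$. Thus $q\ge0$, and its degree is at most $2k$. By Lemma 1c) and (17),
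$$\alpha_2=E[Gq(G)]\le\zeta_{k+1}Eq(G)=\zeta_{k+1}\alpha_1\le\delta\zeta_{k+1}\alpha_2.$$
Hence $\alpha_2=\alpha_1=0$ and $q=0$, which is again a contradiction. The rest of Section IV is unchanged.

For the lower bound, take the maximizer $q$ of degree $L=2k+2$ in Lemma 1c). As in (23),
$$\sum_jb_N(j)q(x_j)z^j=\beta^{N-L}U(z),$$
where $U$ has degree at most $L$, its coefficients are $O(N^{k+1})$, and $U(1)\to1$. Put $Q=U/U(1)$. Differentiating at $z=1$ gives $Q'(1)=s(\zeta_{k+2}+o(1))$.

Repeat Section V-B with this $Q$, with $\gamma=\zeta_{k+2}$, and with $N-L$ background demands. For one replacement against the background, the difference of the distribution functions has generating function
$$\beta^{N-L}(A-B)/(1-z)=\tau\beta^{N-L}Q.$$
Its coefficients are nonnegative, so each replacement is an improvement to the first degree. $\square$

Since $\zeta_k\to\infty$, integer instances whose optimum is dominated to the first degree exist for every $\delta>0$. In the example of [1] the defect comes from idle capacity. In these instances the link is full.

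### C. Numerical Values

Table I lists the first four regimes of Theorem 1.

**TABLE I. Worst-Case Order of the Efficiency Gap**

| $k$ | range of $\delta$ (rounded) | arbitrary feasible set | divisible, with (A3) |
|---|---|---|---|
| 0 | above 0.798 | $1$ | $n^{-1/2}$ |
| 1 | 0.484 to 0.798 | $n^{-1}$ | $n^{-5/2}$ |
| 2 | 0.369 to 0.484 | $n^{-2}$ | $n^{-9/2}$ |
| 3 | 0.307 to 0.369 | $n^{-3}$ | $n^{-13/2}$ |

The values $\delta=0.4$, $0.5$ and $0.8$ all appear in the numerical studies of [1], and they lie in three different regimes. For Gaussian revenue, the first threshold is the value of $\delta$ at which $\Theta$ equals the mean of the worse half of the outcomes.

## VII. Conclusion

For independent demands with bounded revenue moments and variance of order $n$, we have found the exact worst-case order of the inefficiency of the mean–standard deviation criterion. The result covers every $\delta$ outside an explicit discrete set, both for arbitrary feasible sets and for divisible bandwidth with quantile lower bounds. We have also found the sharp threshold $\sqrt{2/\pi}$ for exact efficiency in large networks with mean revenues of fixed precision.

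Three questions remain. At a threshold $\delta=\delta_k$, Theorem 1 places the order between those of the two adjacent regimes but does not identify it. The constants in the upper bounds come from a compactness argument, so they give no numerical guarantee for a network of given size. Finally, the lower bounds use specially designed distributions, and the gap may be smaller within a particular family such as the truncated Gaussians.
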